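\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the $O(|V|^4)$ Bound for the Partial Inverse Min-Max Spanning Tree Problem under the Weighted Sum Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a connected simple graph $G=(V,E)$ with edge weights and a forest $F$, the partial inverse min-max spanning tree problem asks for a cheapest change of the weights, within prescribed bounds, after which $F$ extends to a min-max spanning tree. Dong, Li and Kong proved that under the weighted sum Hamming distance it can be solved in $O(|V|^4)$ time. In this paper, we give a short proof of their theorem. By exchanging the order of minimization, we write the optimal value as the minimum of a function of one variable. This function is the sum of a step function with at most $2|F|$ jumps and a non-decreasing minimum cut value, so only the jumps need to be examined. The only result used without proof is a standard minimum cut algorithm.

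\medskip
\noindent\textbf{Keywords:} min-max spanning tree, partial inverse problem, Hamming distance, minimum cut.
\end{abstract}

\section{Introduction}

Given an optimization problem and a part of a feasible solution, the partial inverse problem asks how cheaply the data can be altered so that this part extends to an optimal solution. If a whole solution is prescribed, one obtains an inverse problem. Burton and Toint \cite{BT} studied the inverse problem for shortest paths, and later work is described in the survey \cite{H} and the monograph \cite{GPZ}.

For minimum spanning trees, the difficulty of the partial inverse problem depends on the changes allowed. Cai et al.\ \cite{CDYZ} solved it in polynomial time when no weight may increase. Li et al.\ \cite{LSHB} showed that with general bounds it is APX-hard under the weighted sum Hamming distance.

This paper concerns min-max spanning trees (MMSTs), the spanning trees whose heaviest edge is as light as possible. Their inverse problem was treated by Yang and Zhang \cite{YZ} and by Liu and Yao \cite{LY}. Tayyebi and Sepasian \cite{TS} introduced the partial inverse problem (PInvMMST) and solved it under the $l_1$-norm. The bottleneck Hamming distance and the $l_\infty$-norm followed in \cite{DLY} and \cite{DL}. Most recently, Dong, Li and Kong \cite{DLK} settled the weighted sum Hamming distance. Table \ref{tab:known} lists the running times.

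\begin{table}[htbp]
\centering
\caption{Running times for PInvMMST, as reported in \cite{DLK}}\label{tab:known}
\smallskip
\begin{tabular}{lll}
\toprule
Distance & Time & Source\\
\midrule
$l_1$-norm & $O(|E|^2|V|^2\log|V|)$ & \cite{TS}\\
bottleneck Hamming & $O(|E|\log|E|)$ & \cite{DLY}\\
$l_\infty$-norm & $O(|V||E|\log(|V||E|))$ & \cite{DL}\\
weighted sum Hamming & $O(|V|^4)$ & \cite{DLK}; reproved here\\
\bottomrule
\end{tabular}
\end{table}

The proof in \cite{DLK}, which is the only earlier one we know, quotes a feasibility criterion from \cite{DLY} and then has two stages. First, an optimal solution is modified, and shown to remain feasible, so that its largest weight on $F$ falls in a short list. Second, a restricted problem is solved in which that weight must \emph{equal} a given member of the list. This stage divides the edges into three classes and treats three outcomes separately.

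We prove the same theorem without either stage. We use a level $p$ that only has to \emph{separate} the weights on $F$ from the weights on some cut. Since no edge is required to attain $p$, the edges do not interact once the level and the cut are fixed. The best weights can therefore be written down for every real $p$, and the short list is then read off from a step function. The resulting algorithm is essentially that of \cite{DLK}, to which the candidate levels and the cut capacities are due. Combining a threshold with a cut is also familiar from earlier work on inverse min-max problems \cite{YZ,LY,TS}. Our contribution is the proof.

The paper is arranged as follows. Section \ref{sec:pre} states the problem and proves the feasibility criterion. Section \ref{sec:formula} derives a formula for the optimal value. Section \ref{sec:alg} evaluates it in $O(|V|^4)$ time and gives an example. Section \ref{sec:con} concludes.

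\section{Preliminary}\label{sec:pre}

In this section, we define the problem and describe its feasible solutions. Graphs are simple, forests are regarded as edge sets, and arithmetic operations and comparisons take unit time. A \emph{cut} is the set of all edges between $S$ and $V\setminus S$, where $\emptyset\ne S\subsetneq V$.

\begin{definition}\label{def}
An instance of \textbf{PInvMMST$_{WSH}$} consists of a connected graph $G=(V,E)$, a forest $F\subseteq E$, weights $w:E\to\mathbb R$, costs $c:E\to\mathbb R_{>0}$ and bounds $l,u:E\to\mathbb R_{\ge0}$. A function $x:E\to\mathbb R$ is \emph{feasible} if
\begin{enumerate}
\item[(a)] some MMST with respect to $x$ contains $F$, and
\item[(b)] $w(e)-l(e)\le x(e)\le w(e)+u(e)$ for all $e\in E$.
\end{enumerate}
The task is to find a feasible $x$ minimizing $\sum_{e:\,x(e)\ne w(e)}c(e)$, or to report that none exists.
\end{definition}

We assume $F\neq\emptyset$, since otherwise $w$ is optimal. It is convenient to absorb (b) into the objective. Let the \emph{price} of giving weight $t$ to the edge $e$ be
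\[
\varphi_e(t)=
\begin{cases}
0, & t=w(e);\\
c(e), & t\ne w(e)\text{ and } w(e)-l(e)\le t\le w(e)+u(e);\\
\infty, & \text{otherwise}.
\end{cases}
\]
Note that $\varphi_e(t)$ never decreases as $t$ moves away from $w(e)$ in either direction. The optimal value $opt$ is the least price $\sum_{e\in E}\varphi_e(x(e))$ of a function $x$ satisfying (a), and $opt=\infty$ means that the instance is infeasible.

The next lemma restates the criterion of Dong, Li and Yang \cite{DLY}. It is a form of the bottleneck duality of Edmonds and Fulkerson \cite{EF}.

\begin{lemma}\label{lem}
A function $x$ satisfies (a) if and only if there are a real number $p$ and a cut $C$ with
\begin{equation}\label{eq:sep}
x\le p\ \text{ on } F \qquad\text{and}\qquad x\ge p\ \text{ on } C.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that an MMST contains $F$, and put $p=\max_{e\in F}x(e)$. The edges lighter than $p$ do not connect $V$, for otherwise they would contain a better spanning tree. Hence some cut $C$ avoids them.

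Conversely, assume \eqref{eq:sep} and take any MMST $T$. Since $T$ meets $C$, no edge of $F$ is heavier than the heaviest edge of $T$. So completing $F$ to a spanning tree with edges of $T$ gives an MMST.
\end{proof}

\section{Formula for the optimal value}\label{sec:formula}

By Lemma \ref{lem}, we are minimizing over triples $(x,C,p)$ that satisfy \eqref{eq:sep}. In this section, we minimize over $x$, then over $C$, and finally over $p$. For real $p$, define
\[
A(p)=\sum_{e\in F}\varphi_e\bigl(\min\{w(e),p\}\bigr),\qquad
d_p(e)=\varphi_e\bigl(\max\{w(e),p\}\bigr),\qquad
\lambda(p)=\min_{C\text{ a cut}}\ \sum_{e\in C}d_p(e).
\]
Thus $A(p)$ is the price of bringing $F$ down to level $p$, and $\lambda(p)$ is the price of bringing some cut up to level $p$. For a cut $C$, the corresponding weights are
\[
w_{p,C}(e)=
\begin{cases}
p, & e\in F\text{ and }w(e)>p,\ \text{ or }\ e\in C\text{ and }w(e)<p;\\
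w(e), & \text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm:formula}
Let $W=\{w(e),\,w(e)-l(e)\mid e\in F\}$. Then
\begin{equation}\label{eq:opt}
opt=\min_{p\in W}\bigl(A(p)+\lambda(p)\bigr).
\end{equation}
If this value is finite, $p$ attains it and $C$ attains $\lambda(p)$, then $w_{p,C}$ is an optimal solution.
\end{theorem}

\begin{proof}
Fix $p$ and $C$. Condition \eqref{eq:sep} confines each $x(e)$ separately to a closed interval, and $w_{p,C}(e)$ is the point of that interval nearest to $w(e)$. Hence $w_{p,C}$ is a cheapest function satisfying \eqref{eq:sep}. Its price is $A(p)+\sum_{e\in C}d_p(e)$; an edge of $F\cap C$ is counted correctly, because its two terms are $\varphi_e(p)$ and $0$. Minimizing over $C$ and $p$, we obtain from Lemma \ref{lem} that
\begin{equation}\label{eq:real}
opt=\inf_{p\in\mathbb R}\bigl(A(p)+\lambda(p)\bigr).
\end{equation}

The term of $e$ in $A(p)$ is $\infty$ for $p<w(e)-l(e)$, is $c(e)$ for $w(e)-l(e)\le p<w(e)$, and is $0$ for $p\ge w(e)$. So $A(p)=\infty$ if $p<\min W$, and rounding any other $p$ down to the nearest element of $W$ leaves $A(p)$ unchanged. This rounding does not increase $\lambda(p)$, since every $d_p(e)$ is non-decreasing in $p$. This proves \eqref{eq:opt}. For minimizing $p$ and $C$, the function $w_{p,C}$ has price $opt$ and satisfies (a) by Lemma \ref{lem}.
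\end{proof}

\section{Algorithm for PInvMMST$_{WSH}$}\label{sec:alg}

Algorithm \ref{alg} evaluates \eqref{eq:opt}. Like the algorithm of \cite{DLK}, it calls a minimum cut routine. We use the standard fact that a minimum cut of an undirected graph with non-negative real capacities can be found deterministically in $O(|V||E|+|V|^2\log|V|)=O(|V|^3)$ time \cite{NI,SW}.

\begin{algorithm}[htbp]
\caption{Evaluation of formula \eqref{eq:opt}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G,F,w,c,l,u$ as in Definition \ref{def}, with $F\neq\emptyset$.
\STATE For each $p\in W$, compute $A(p)$, a minimum cut $C_p$ of $(G,d_p)$ and its capacity $\lambda(p)$;
\STATE Choose $p\in W$ minimizing $A(p)+\lambda(p)$;
\RETURN $w_{p,C_p}$ and $A(p)+\lambda(p)$ if this value is finite, and ``infeasible'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[the bound of Dong, Li and Kong \cite{DLK}]\label{thm:main}
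Algorithm \ref{alg} solves PInvMMST$_{WSH}$ in $O(|V|^4)$ time.
\end{theorem}

\begin{proof}
Correctness is Theorem \ref{thm:formula}. When calling the minimum cut routine, represent $\infty$ by $1+\sum_{e\in E}c(e)$, which exceeds every finite cut capacity. There are $|W|\le 2|F|<2|V|$ levels, and each takes $O(|E|)$ time plus one minimum cut computation.
\end{proof}

The proof is now complete. The following remarks are not needed for it.

\begin{remark}
The two intermediate theorems of \cite{DLK} follow as well. The levels $p\in W$ with $A(p)<\infty$ are those with $p\ge\max_{e\in F}(w(e)-l(e))$, and they form the ``alternative set'' of that paper. For $p\in W$, some $e\in F$ has $w(e)\ge p$, so $\max_{e\in F}w_{p,C}(e)=p$. Thus a feasible instance has an optimal solution whose largest weight on $F$ lies in the alternative set \cite[Theorem 3]{DLK}. Moreover, by the proof of Lemma \ref{lem}, every feasible $x$ with $\max_{e\in F}x(e)=p$ satisfies \eqref{eq:sep} for this $p$ and some cut. So if such an $x$ exists, then $w_{p,C_p}$ is a cheapest one, and otherwise $w_{p,C_p}$ has infinite price. This solves the restricted problem \cite[Theorem 4]{DLK}.
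\end{remark}

\begin{remark}
The proof of \eqref{eq:real} uses only that $\varphi_e$ vanishes at $w(e)$ and never decreases away from it. It therefore covers the weighted $l_1$-norm, where $\varphi_e(t)=c(e)|t-w(e)|$ within the bounds. For fixed $C$, the price of $w_{p,C}$ is then finite exactly when $\max_{e\in F}(w(e)-l(e))\le p\le\min_{e\in C}(w(e)+u(e))$. On this interval it is continuous and piecewise linear, with breakpoints among the $w(e)$. Hence Algorithm \ref{alg} also solves that problem if $W$ is replaced by $\{w(e)-l(e),\,w(e),\,w(e)+u(e)\mid e\in E\}$.
\end{remark}

We end with an example. The left half of Table \ref{tab:ex} gives an instance on the vertices $v_1,\dots,v_4$ with $F=\{e_1,e_2\}$, so that $W=\{1,2,4,6\}$. The right half gives the values computed in Line 1.

\begin{table}[htbp]
\centering
\caption{An instance and the run of Algorithm \ref{alg} on it}\label{tab:ex}
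\smallskip
\begin{tabular}{ccccc}
\toprule
Edge & $w$ & $c$ & $l$ & $u$\\
\midrule
$e_1=v_1v_2$ & 6 & 2 & 4 & 0\\
$e_2=v_3v_4$ & 4 & 5 & 3 & 1\\
$e_3=v_2v_3$ & 1 & 4 & 0 & 5\\
$e_4=v_1v_4$ & 3 & 1 & 0 & 2\\
$e_5=v_1v_3$ & 2 & 3 & 0 & 1\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{ccccc}
\toprule
$p$ & $d_p$ & $A(p)$ & $\lambda(p)$ & Sum\\
\midrule
1 & $(0,0,0,0,0)$ & $\infty$ & 0 & $\infty$\\
2 & $(0,0,4,0,0)$ & 7 & 0 & 7\\
4 & $(0,0,4,1,\infty)$ & 2 & 1 & 3\\
6 & $(0,\infty,4,\infty,\infty)$ & 0 & 4 & 4\\
\bottomrule
\end{tabular}
\end{table}

The best level is $p=4$, with the cut $C_4=\{e_2,e_4\}$ around $v_4$. The algorithm lowers $e_1$, raises $e_4$, and returns the weights $(4,4,1,4,2)$ with $opt=3$. Under these weights $\{e_1,e_2,e_3\}$ is an MMST containing $F$.

\section{Conclusion}\label{sec:con}

We have reproved that PInvMMST$_{WSH}$ can be solved in $O(|V|^4)$ time. Once a cut and a separating level are fixed, each edge is optimized on its own. This gives formula \eqref{eq:opt}, which yields the feasibility test, an optimal solution and the running time together.

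\end{document}
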